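# A Sharp Approximation Threshold for Fitting the Binary Outcome in GLM-PO2PLS with Given Omic Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** GLM-PO2PLS relates an outcome to $r$ pairs of latent components of two omic datasets. For a binary outcome, its published algorithm has a cost exponential in $r$, which has been attributed to numerical integration. We show that an obstacle remains when the integration is cheap. Consider the logit link, $N$ subjects, given omic parameters, and $r$ part of the input. We construct a polynomial-time algorithm whose negative outcome log-likelihood is within a factor $(\kappa+o(1))\sqrt{(\log N)/2}$ of the larger of the optimum and one, where $\kappa=\max_{w>0}w/\{-\log\Phi(-w)\}\approx0.557$. Achieving any smaller constant in the worst case is NP-hard. The probit link gives a convex problem. For every other continuous, strictly increasing link with a finite moment of some positive order, even a small constant error per subject is NP-hard to achieve. Both lower bounds also hold when all parameters are estimated jointly. An example with normal omic data and an omitted risk factor shows that the same mechanism can make an unrelated component significant.

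**Keywords:** Data integration; Generalized linear models; Hardness of approximation; Maximum likelihood; Measurement error.

## 1. Introduction

Latent variable models summarize large omic datasets by a few components, which can then be related to a disease. The components are not observed, so the likelihood of the disease status has to average over their uncertainty. For a case-control indicator this average usually has no closed form, and the fit becomes expensive as components are added. It is therefore useful to know which part of the expense belongs to an algorithm and which part belongs to the model.

Our motivating example is the GLM-PO2PLS model of Gu et al. [12], which adds an outcome to the two-omics model PO2PLS [10]. With a logit link, their EM algorithm uses $M^{2r}$ quadrature nodes for $r$ pairs of joint components. In their Down syndrome study, three pairs were fitted when the disease status was treated as continuous, and one when it was treated as binary. They suggest that splitting the integral could reduce the cost to $O(rM^2)$. We ask how far this can go: can the binary model be fitted in time polynomial in $r$?

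Given the omic parameters, the outcome follows a binary regression with normal Berkson error. For such regressions the integral is one-dimensional, and it is explicit for the probit link [6,7]. For the logit link it can be evaluated accurately [8,16]. It is also known that the logit link, unlike the probit link, identifies the error variance [15,19]. These results concern evaluation and identifiability. Recent work on global optimization in probabilistic PLS treats the normal likelihood of the two datasets alone [13]. We know of no earlier approximation guarantee or hardness result for the binary likelihood.

Maximum likelihood is NP-hard in some other latent variable models, such as normal mixtures [20]. Closer to our argument is the hardness of maximizing a norm or a quadratic function over a polytope [3,4,5]. The idea of encoding a two-prover game in such a problem is due to that literature, in particular [3]. We combine it with the label cover theorems of [2,9,17].

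In this paper we determine the approximation threshold for the logit link with given omic parameters, including its constant (Theorems 2.1 and 3.3). Among links satisfying a mild regularity condition, we show that the probit is the only one for which this problem can be solved in polynomial time, unless P = NP (Theorem 3.5). The lower bounds are worst-case statements with growing $r$. They hold on datasets whose omic part is fitted perfectly by an explicit parameter, so the difficulty comes from the outcome.

Section 2 formulates the fitting problems and gives the algorithms. Section 3 constructs the hard datasets and proves the lower bounds. Section 4 applies the underlying mechanism to the component-wise test. A discussion follows in Section 5.

## 2. Methods

All vectors are rows. The binary GLM-PO2PLS model for $x\in\mathbb R^p$, $y\in\mathbb R^q$ and $z\in\{0,1\}$ is

$$
x=tW^\top+t_\perp W_\perp^\top+e,\qquad y=uC^\top+u_\perp C_\perp^\top+f,\qquad u=tB+h,
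$$
$$
\Pr(z=1\mid \nu,x,y)=F(a_0+\nu\alpha^\top),\qquad \nu=(t,u),\quad \alpha=(a,b).
$$

The vectors $t,h,t_\perp,u_\perp$ have sizes $r,r,r_x,r_y$. They are independent and centered normal, with positive definite diagonal covariance matrices. The independent normal residuals have covariances $\sigma_e^2I$ and $\sigma_f^2I$, with positive variances. The loading matrices have orthonormal columns, and $B$ is diagonal. We collect these *omic parameters* in $\omega$, and write $\Sigma_\omega$ for the covariance of $v=(x,y)$. Using $(t,h)$ in the predictor instead of $(t,u)$ only reparametrizes $\alpha$.

Throughout, $F$ is a continuous, strictly increasing distribution function of a variable $\varepsilon$ with $\mathbb E|\varepsilon|^s<\infty$ for some $s>0$. This covers the logit, probit, complementary log-log and cauchit links. We call the link probit if $\varepsilon$ is normal. The variable $\xi$ is standard normal and independent of $\varepsilon$.

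### 2.1. The likelihood for a binary outcome

Given $v$, the vector $\nu$ has distribution $\mathcal N(m,V)$, where $m$ is linear in $v$ and $V\succ0$ does not depend on $v$. Hence

$$
\Pr(z=1\mid v)=G_\tau(a_0+m\alpha^\top),\qquad \tau^2=\alpha V\alpha^\top,\qquad G_\tau(\eta)=\Pr(\varepsilon+\tau\xi\le\eta). \tag{1}
$$

Thus a single one-dimensional integral is needed per subject, for any $r$.

For $N$ subjects with $S=N^{-1}\sum_i v_i^\top v_i$, define

$$
D=-\sum_{i=1}^N\log\Pr(z_i\mid v_i),\qquad
J=D+\frac N2\Big\{\operatorname{tr}(\Sigma_\omega^{-1}S)-\log\det(\Sigma_\omega^{-1}S)-p-q\Big\}. \tag{2}
$$

The quantity $D$ is half the deviance of the outcome. For nonsingular $S$, the quantity $J$ is the negative joint log-likelihood, shifted so that a perfect fit of $S$ contributes zero.

The *conditional problem* is to minimize $D$ over $(a_0,\alpha)$ for a given $\omega$. Its infimum is $D^*(\omega)$. The *joint problem* is to minimize $J$ over all parameters. Its infimum is $J^*$. Inputs are rational numbers written in binary, and the dimensions are part of the input. An algorithm has *ratio* $\rho$ if the objective at its output is at most $\rho$ times the larger of the infimum and one.

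### 2.2. The model with a probit link

For $F=\Phi$, we have $G_\tau(\eta)=\Phi(\eta/\sqrt{1+\tau^2})$. Put $(\tilde a_0,\tilde\alpha)=(a_0,\alpha)/\sqrt{1+\tau^2}$. This maps the parameter space onto the convex set $\tilde\alpha V\tilde\alpha^\top<1$, on which $D$ is the convex loss of an ordinary probit regression. The conditional problem can therefore be solved to any additive accuracy in polynomial time. The reparametrization is classical [6,7].

### 2.3. The model with a logit link

Let $F(\eta)=1/(1+e^{-\eta})$, and put

$$
L=\log N,\qquad \psi(w)=-\log\Phi(-w),\qquad \kappa=\max_{w>0}\frac{w}{\psi(w)}.
$$

Numerically, the maximum is attained near $w=1.33$, and $\kappa/\sqrt2\approx0.394$.

**Theorem 2.1.** *For the logit link, the conditional problem has a polynomial-time algorithm with ratio $(\kappa+o(1))\sqrt{L/2}$ as $N\to\infty$. The $o(1)$ term depends only on $N$.*

The algorithm first allows $\tau^2$ to exceed $\alpha V\alpha^\top$, and then repairs the solution by rescaling it. We prepare the proof with some properties of the loss.

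**Properties of the loss.** Write $\ell_\tau=-\log G_\tau$ and $s_i=2z_i-1$, so that $D=\sum_i\ell_\tau(s_i(a_0+m_i\alpha^\top))$.

(P1) The function $\ell_\tau$ is convex, decreasing and 1-Lipschitz, with $\ell_\tau(0)=\log2$. Convexity holds because convolution preserves log-concavity [18]. The Lipschitz bound follows from $F'\le F$.

(P2) For $\eta\ge0$, the probability $\Pr(\sigma\varepsilon+\tau\xi>\eta)$ is nondecreasing in $\sigma\ge0$ and in $\tau\ge0$. Indeed, shifting a symmetric unimodal variable further from zero cannot increase its probability of lying in $[-\eta,\eta]$ [1]. Thus increasing $\tau$ raises $\ell_\tau(\eta)$ and lowers $\ell_\tau(-\eta)$. Also, $G_\tau(-\eta)\ge\Phi(-\eta/\tau)$.

(P3) For $\eta\ge0$, we have $G_\tau(-\eta)\le\ell_\tau(\eta)\le2G_\tau(-\eta)$, because $G_\tau(-\eta)\le1/2$.

(P4) As $\tau\to\infty$, we have $\sup_{w>0}w/\ell_\tau(-\tau w)\le\kappa+o(1)$. To see this, fix $w_0$ with $\psi(w_0)-\log2>w_0/\kappa$. On $[0,w_0]$, the function $\ell_\tau(-\tau w)$ converges uniformly to $\psi(w)\ge\log2$. For $w\ge w_0$ and large $\tau$, convexity gives $\ell_\tau(-\tau w)\ge w/\kappa$.

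We also use the standard bounds, valid for $w\ge0$,

$$
\tfrac12e^{-w}\le F(-w)\le e^{-w},\qquad \tfrac12e^{-w-w^2/2}\le\Phi(-w)\le e^{-w^2/2}. \tag{3}
$$

**Rescaling step.** For large $N$, choose rational numbers $\delta\sim L^{-1/6}$ and $T\sim\sqrt{L/2}$ with $(1-\delta)T\ge\sqrt{L/2}+1$.

**Lemma 2.2.** *Let $0\le\tau'\le\tau$. Put $c=T/\tau$ if $\tau>T$ and $\tau'\le\delta\tau$, and put $c=1$ otherwise. Then, uniformly in $\tau'$, $\tau$ and $\eta\in\mathbb R$,*

$$
\ell_{c\tau'}(c\eta)\le(\kappa+o(1))\,T\,\ell_\tau(\eta)+2/N .
$$

*Proof.* First let $\eta\ge0$. If $c=1$, the claim follows from (P2). Otherwise write $\eta=\tau w$. Since $c\tau'\le\delta T$,

$$
G_{c\tau'}(-Tw)\le e^{-(1-\delta)Tw}+\Phi(-w).
$$

For $w\ge\sqrt{2L}$, the first term is at most $1/N$. For smaller $w$, it is at most $e^{-w-w^2/2}\le2\Phi(-w)$. By (P2) and (P3),

$$
\ell_{c\tau'}(c\eta)\le6\Phi(-w)+2/N\le6\ell_\tau(\eta)+2/N .
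$$

Now let $\eta<0$, and suppose that $\tau\le T$ or $\tau'\le\delta\tau$. Put $\tau_+=\max(\tau,T)$ and $\eta=-\tau_+w$, so that $c\eta=-Tw$. By (P1), (P4) and (P2), in that order,

$$
\ell_{c\tau'}(c\eta)\le\log2+Tw\le\{1+(\kappa+o(1))T\}\,\ell_{\tau_+}(\eta)\le\{1+(\kappa+o(1))T\}\,\ell_\tau(\eta).
$$

It remains to treat $\eta=-w<0$ when $\tau>T$ and $\tau'>\delta\tau$. Here $c=1$. By (P1), (P2) and (3),

$$
\ell_{\tau'}(-w)\le 2+\min(w,w^2/\tau'^2)\le2+\delta^{-2}\min(w,w^2/\tau^2).
$$

On the other hand, $G_\tau(-w)\le e^{-w/2}+e^{-w^2/(8\tau^2)}$. Therefore

$$
\min(w,w^2/\tau^2)\le8\{\ell_\tau(-w)+\log2\}\le16\,\ell_\tau(-w).
$$

It follows that $\ell_{\tau'}(-w)\le(3+16\delta^{-2})\ell_\tau(-w)$, and $\delta^{-2}=o(T)$. ∎

**Relaxation step.** For each $\tau\in\{j/N^2:1\le j\le N^4\}$, consider the convex problem

$$
\text{minimize }\sum_i\ell_\tau\big(s_i(a_0+m_i\alpha^\top)\big)\quad\text{subject to }\alpha V\alpha^\top\le\tau^2. \tag{4}
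$$

*Proof of Theorem 2.1.* We first show that the smallest infimum in (4) is at most $D^*(\omega)+2/N$. Take any $(a_0,\alpha)$ and put $\tau'^2=\alpha V\alpha^\top$. If $\tau'\le N^2$, round $\tau'$ up to the grid. If $\tau'>N^2$, multiply $(a_0,\alpha)$ by $N^2/\tau'$ and take $\tau=N^2$. The latter operation replaces the noise $\xi+\varepsilon/\tau'$ by $\xi+\varepsilon/N^2$.

In both cases, (P2) shows that the terms with a negative argument do not increase. For the other terms, the probability stays at least $1/2$ and changes by at most $N^{-2}$. This follows from $F'\le1/4$ in the first case and from $\mathbb E|\varepsilon|/\sqrt{2\pi}<1$ in the second. The total increase is at most $2/N$.

Next, each problem (4) can be solved within $1/N$ in polynomial time. Since $G_\tau(-\eta)\le e^{\tau^2/2-\eta}$, we lose at most $2/N^2$ by imposing

$$
|a_0|\le\tau\max_i(m_iV^{-1}m_i^\top)^{1/2}+\tau^2/2+3L,
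$$

or any larger bound of polynomial bit length. The ellipsoid method [11] then applies, provided that $\ell_\tau$ can be evaluated.

To compute $G_\tau(\eta)$, apply the trapezoidal rule to $\mathbb EF(\eta-\tau\xi)$ if $\tau\le1$, and to $\mathbb E\Phi((\eta-\varepsilon)/\tau)$ otherwise. Each integrand is analytic and decays exponentially in a strip of fixed width, so polynomially many binary places take polynomial time; compare [8]. This suffices for the logarithm when $\eta\ge-\tau^2/2$, where $G_\tau(\eta)\ge\Phi(-\tau/2)$. The identity $G_\tau(\eta)=e^{\eta+\tau^2/2}G_\tau(-\eta-\tau^2)$ handles smaller $\eta$.

We thus obtain a feasible $(a_0,\alpha,\tau)$ with value at most $D^*(\omega)+O(1/N)$. Apply Lemma 2.2 with $\tau'^2=\alpha V\alpha^\top$, and output $c(a_0,\alpha)$. Summing over the subjects gives

$$
D\le(\kappa+o(1))T\{D^*(\omega)+O(1/N)\}+2,
$$

which proves the theorem. ∎

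## 3. Lower bounds

A non-probit fit can sometimes be improved by increasing $\tau$ while the linear predictors stay the same. We build datasets in which $\tau$ can be made large only by solving a hard combinatorial problem.

Call a dataset *exact* if its omic data are centered and $S=\Sigma_{\omega_0}$ for a parameter $\omega_0$ supplied with the data. We require that $\omega_0$ satisfies the identifiability conditions of [12]. In particular, $B$ is positive and the diagonal of $\Sigma_tB$ is strictly decreasing.

For exact data, $J^*\le D^*(\omega_0)$. Hardness of distinguishing a small $D^*(\omega_0)$ from a large $J^*$ therefore applies to both fitting problems. When the likelihood can be evaluated in polynomial time, as for the logit link, it also rules out finding nearly optimal parameters.

### 3.1. Construction of the datasets

A *label cover* instance is a bipartite multigraph with $n$ edges and labels $1,\dots,K$. Each edge $j$ carries a partial map $\pi_j$ on the labels. A labelling of the vertices satisfies $j$ if $\pi_j$ maps the label of its left endpoint to that of its right endpoint. The largest fraction of edges that can be satisfied is denoted by $\mathrm{val}$. We use two published results.

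* **(LC1)** [9, Corollary 1.4], building on [17]. For instances of size $s$ with at most $s$ labels, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1/\log s$.
* **(LC2)** [2, Theorem 1.2]. For every $\delta_0>0$, there is a polynomial-time reduction from 3-SAT formulas of size $s$ to instances of size $s(\log s)^{O(1)}$ with $O(1)$ labels. Satisfiable formulas give $\mathrm{val}=1$, and the others give $\mathrm{val}\le\delta_0$. The implied constants depend on $\delta_0$.

Repeating all edges equally often does not change $\mathrm{val}$. We assume $n\ge4$, and put $\Delta=\mathrm{val}+1/n$.

**A system of inequalities.** Let $g\in\mathbb R^d$ have coordinates $g_0$ and $g_{jl}$, for edges $j$ and labels $l$. Add one spare coordinate if needed to make $d$ even. Impose the following conditions:

* $g_{jl}\ge0$ and $\sum_lg_{jl}\le g_0$;
* $g_{jl}=0$ if $\pi_j(l)$ is undefined, and the spare coordinate is zero;
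* $g_{jl}=g_{j'l}$ if $j$ and $j'$ share their left endpoint;
* $\sum_{l:\pi_j(l)=l'}g_{jl}=\sum_{l:\pi_{j'}(l)=l'}g_{j'l}$ for each $l'$, if $j$ and $j'$ share their right endpoint.

Writing each equation as two inequalities gives a system $g\mathbf c^\top\ge0$, $\mathbf c\in\mathcal C$, of polynomial size. Let $\mathbf e_0$ be the unit vector for $g_0$.

**Lemma 3.1.** *(a) If $\mathrm{val}=1$, there is a 0–1 vector $g^*$ with $n$ ones and $g_0^*=0$ such that $\mathbf e_0+\lambda g^*$ solves the system for all $\lambda\in[0,1]$.*

*(b) If $\iota\ge0$ and $g\mathbf c^\top\ge-\iota$ for all $\mathbf c\in\mathcal C$, then $\|g\|\le\sqrt{2n\Delta}\,|g_0|+2d^2\iota$.*

*Proof.* For (a), take a labelling that satisfies all edges. Let $g^*_{jl}=1$ when $l$ is the label of the left endpoint of $j$.

For (b), put $\varsigma=|g_0|+d\iota$. If $\varsigma=0$, then $g=0$, so assume $\varsigma>0$. At a left vertex, give label $l$ the weight $\min_j(g_{jl})_+$. At a right vertex, give label $l'$ the weight $\min_j\sum_{l:\pi_j(l)=l'}(g_{jl})_+$. The minima run over incident edges. Since $d\ge K+1$, the weights at each vertex sum to at most $\varsigma$.

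If $\pi_j(l)$ is defined, the left weight of $l$ and the right weight of $\pi_j(l)$ at the endpoints of $j$ are both at least $(g_{jl}-d\iota)_+$. If it is undefined, that quantity is zero. Label the vertices independently, giving each label probability at least its weight divided by $\varsigma$. The expected number of satisfied edges is at most $n\,\mathrm{val}$, so

$$
\sum_{j,l}(g_{jl}-d\iota)_+^2\le n\,\mathrm{val}\;\varsigma^2 .
$$

Since $|g_{jl}|\le(g_{jl}-d\iota)_++d\iota$, we obtain $\|g\|\le|g_0|+\sqrt{n\,\mathrm{val}}\,\varsigma+d^{3/2}\iota$. Finally, $1+\sqrt{n\,\mathrm{val}}\le\sqrt{2n\Delta}$ and $n\le d$. ∎

**Embedding a scalar sample.** A *scalar sample* is a list $(\zeta_i,z_i)$, $i\le n_0$, with rational $\zeta_i$ summing to zero. Let $D_0(a_0,\beta,\tau)$ be its negative log-likelihood under $\Pr(z_i=1)=G_\tau(a_0+\beta\zeta_i)$, where $\tau$ is a free parameter. Put

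$$
n_1=2|\mathcal C|+4\Big\{\tbinom d2+d+2\Big\},\qquad N=n_0+n_1 .
$$

Note that $n_1$ depends only on the label cover instance.

**Proposition 3.2.** *Fix $F$. From a label cover instance and a scalar sample, one can construct in polynomial time an exact dataset with $N$ subjects, $r=d/2$, $p=q=r+1$ and $r_x=r_y=0$, such that:*

*(a) if $\mathrm{val}=1$, then $D^*(\omega_0)\le\inf_{\beta\ge1}D_0(0,\beta,\beta)+2Ne^{-N}$;*

*(b) in all cases, $J^*\ge\inf\{D_0(a_0,\beta,\tau):0\le\tau\le27\sqrt\Delta\,(1+|\beta|)\}$.*

*For the logit link, the entries are bounded by a polynomial in $N$ and $\max_i|\zeta_i|$.*

*Proof.* Identify $\mathbb R^d$ with the first $r$ coordinates of $x$ and the first $r$ coordinates of $y$. We call these the signal coordinates, and the remaining two the noise coordinates. Choose an integer $Q_0$ with $\Pr(|\varepsilon|\ge Q_0)+\Pr(|\xi|\ge Q_0)<e^{-N}$. By Markov's inequality, $O(N)$ bits suffice. For the logit link we can take $Q_0=N+2$. For every $\tau\ge0$,

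$$
\Pr\{|\varepsilon+\tau\xi|\ge Q_0(1+\tau)\}<e^{-N}. \tag{5}
$$

*The subjects.* Put $k=\lfloor\sqrt n\rfloor$ and $Q=2kQ_0$. There are three groups.

1. For each $i\le n_0$, include $v=k\zeta_i\mathbf e_0$ with outcome $z_i$.
2. For each $\mathbf c\in\mathcal C$, include $v=Q(\mathbf e_0+20d^3\mathbf c)$ with outcome 1, and $-v$ with outcome 0.
3. For each vector $\mathbf w$ chosen below, include the two vectors $(Q+\|\mathbf w\|_1)\mathbf e_0\pm\mathbf w$ with outcome 1, and their negatives with outcome 0.

The four subjects belonging to $\mathbf w$ add $4\mathbf w^\top\mathbf w$ and a positive multiple of $\mathbf e_0^\top\mathbf e_0$ to $NS$. We use them to adjust $S$.

For each pair $i<j$ of signal coordinates, take $\mathbf w=\mathbf e_i+\lambda\mathbf e_j$. This changes only one off-diagonal entry and its transpose. Choose $\lambda$ so that the entry of $S$ becomes $r+1-l$ if the pair is $(x_l,y_l)$, and zero otherwise.

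Next, for each signal coordinate $i$, take $\mathbf w=\lambda\mathbf e_i$, where $\lambda$ is the least positive integer with $4\lambda^2\ge N(8\cdot21^2+r)$. The signal block $S_1$ of $S$ then satisfies $S_1\succeq8\cdot21^2I$.

Finally, for each noise coordinate $i$, take $\mathbf w=\lceil\sqrt N/2\rceil\mathbf e_i$. Then $S=S_1\oplus\sigma^2I_2$, with $1\le\sigma^2\le2$ because $N\ge25$.

The data are centered. They are exact, with $W=C$ equal to the first $r$ columns of the identity, $\sigma_e^2=\sigma_f^2=\sigma^2$, and covariance $\Sigma_\nu=S_1-\sigma^2I$ for $\nu$. Indeed, $\Sigma_\nu$ is positive definite and consists of four diagonal blocks, with $\Sigma_tB=\operatorname{diag}(r,\dots,1)$. The claim about the size of the entries follows from the construction.

*The predictor.* For any $\omega$, put $\Lambda=\operatorname{diag}(W,C)$ and $\Psi=\operatorname{diag}(\sigma_e^2I_r,\sigma_f^2I_r)$. Normal conditioning gives $V=(\Sigma_\nu^{-1}+\Psi^{-1})^{-1}$ and $m\alpha^\top=v\gamma^\top$, where

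$$
\gamma=\alpha V\Psi^{-1}\Lambda^\top,\qquad \tau^2=\gamma\Lambda(\Psi+\Psi\Sigma_\nu^{-1}\Psi)\Lambda^\top\gamma^\top. \tag{6}
$$

*Part (a).* At $\omega_0$, the vector $\gamma$ can be any vector supported on the signal coordinates, and (6) gives $\|\gamma\|^2\le\tau^2\le3\|\gamma\|^2$. Fix $\beta\ge1$, and take $a_0=0$ and $\gamma=(\beta/k)(\mathbf e_0+\lambda g^*)$. At $\lambda=0$ we have $\tau\le\beta$, and at $\lambda=1$ we have $\tau\ge\beta$. Choose $\lambda$ with $\tau=\beta$.

The first group contributes $D_0(0,\beta,\beta)$. Every other subject has $(2z-1)v\gamma^\top\ge Q\beta/k\ge Q_0(1+\tau)$. By (5), each of them contributes at most $2e^{-N}$.

*Part (b).* Taking $\omega_0$, $\alpha=0$ and $F(a_0)=1/2$ gives $J=N\log2$. It is therefore enough to consider parameters with $J\le N$.

By (2), every eigenvalue $\lambda$ of $\Sigma_\omega^{-1}S$ then satisfies $\lambda-\log\lambda-1\le2$. Hence $S/21\preceq\Sigma_\omega\preceq21S$. The noise coordinates show that $\sigma_e^2,\sigma_f^2\le42$. The signal block shows that $\Sigma_\omega$ has $d$ eigenvalues of at least 168.

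The eigenvalues of $\Sigma_\omega$ are $\sigma_e^2$, $\sigma_f^2$ and those of $\Sigma_\nu+\Psi$. Consequently $\Sigma_\nu+\Psi\succeq168I$ and $\Sigma_\nu\succeq126I$. Equation (6) now gives $\tau^2\le56\|\gamma\|^2$.

Let $g$ be the signal part of $\gamma$. For a unit vector $\mathbf u$ supported on the noise coordinates, $168\|\mathbf u\Lambda\|^2\le\mathbf u\Sigma_\omega\mathbf u^\top\le42$. Since $\gamma=\gamma\Lambda\Lambda^\top$, the noise part of $\gamma$ has norm at most $\|\gamma\|/2$. Therefore $\|\gamma\|^2\le\frac43\|g\|^2$, and

$$
\tau\le9\|g\|. \tag{7}
$$

Consider a pair $(v,1)$, $(-v,0)$ in the second group. If $v\gamma^\top\le-Q_0(1+\tau)$, then by (5) one of the two outcomes has probability below $e^{-N}$. It is the first if $a_0\le0$, and the second otherwise. This contradicts $D\le N$. Hence, for every $\mathbf c\in\mathcal C$,

$$
g\mathbf c^\top\ge-\frac{1+\tau+|g_0|}{20d^3}\ge-\frac{1+\|g\|}{2d^3}.
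$$

Lemma 3.1(b) gives $\|g\|\le\sqrt{2n\Delta}\,|g_0|+(1+\|g\|)/d$. Put $\beta=kg_0$. Using $d\ge6$, $k\ge\frac23\sqrt n$ and $1/d\le\sqrt\Delta$, we obtain $\|g\|\le3\sqrt\Delta(1+|\beta|)$.

By (7), $\tau\le27\sqrt\Delta(1+|\beta|)$. The first group contributes $D_0(a_0,\beta,\tau)$ to $J$, and all other contributions are nonnegative. ∎

### 3.2. Results for the logit link

**Theorem 3.3.** *Use the logit link and fix $\epsilon>0$. There is a constant $A>1$ such that it is NP-hard to distinguish exact datasets with*

$$
D^*(\omega_0)\le A\qquad\text{from those with}\qquad J^*\ge(\kappa-\epsilon)A\sqrt{(\log N)/2}.
$$

*This holds even when the entries are bounded by a polynomial in $N$. Hence, unless P = NP, neither fitting problem has a polynomial-time algorithm with ratio $(\kappa-\epsilon)\sqrt{(\log N)/2}$ for any fixed $\epsilon>0$ and all large $N$.*

*Proof.* Choose rational numbers $w>0$ and $A>2\psi(w)$ with $2w/A>\kappa-\epsilon$. Take an instance of size $s$ from (LC1), and repeat its edges so that $n\ge s$. Let $R$ be an integer between $\sqrt{2\log n_1}$ and $\sqrt{2\log n_1}+2$.

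The scalar sample consists of $n_1$ copies of $(R,1)$, $n_1$ copies of $(-R,0)$, and the two subjects $(-w,1)$ and $(w,0)$. Apply Proposition 3.2. Here $N=3n_1+2$, which is at least $s$ and polynomial in $s$. All limits below are for $s\to\infty$. By convexity and symmetry in $a_0$,

$$
D_0(a_0,\beta,\tau)\ge D_0(0,\beta,\tau)=2n_1\ell_\tau(\beta R)+2\ell_\tau(-\beta w). \tag{8}
$$

Suppose that $\mathrm{val}=1$. Letting $\tau=\beta\to\infty$ in (8) gives $-2n_1\log\Phi(R)+2\psi(w)$. Since $n_1\Phi(-R)\le1/R$, this equals $2\psi(w)+o(1)$. Proposition 3.2(a) gives $D^*(\omega_0)\le A$ for large $s$.

Suppose instead that $\mathrm{val}\le1/\log s$, so that $\Delta=O(1/L)$. We bound (8) under the restriction in Proposition 3.2(b). Put

$$
\beta_1=\frac{\log(n_1/L)}{R}=(1+o(1))\sqrt{L/2}.
$$

If $\beta\le\beta_1$, then (P1)–(P3) and (3) give

$$
2n_1\ell_\tau(\beta R)\ge2n_1\ell_0(\beta_1R)\ge n_1e^{-\beta_1R}=L .
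$$

If $\beta>\beta_1$, then $\tau\le c_1\beta/\sqrt L$ for a constant $c_1$. With $\delta=L^{-1/6}$,

$$
G_\tau(-\beta w)\le \Pr\{\varepsilon\le-(1-\delta)\beta w\}+\Pr\{\tau\xi\le-\delta\beta w\}
\le e^{-(1-\delta)\beta_1w}+e^{-w^2L^{2/3}/(2c_1^2)} .
$$

The second term is negligible compared with the first. Thus $2\ell_\tau(-\beta w)\ge(2w-o(1))\sqrt{L/2}$.

Together, the two cases give $J^*\ge(2w-o(1))\sqrt{L/2}$, which exceeds $(\kappa-\epsilon)A\sqrt{L/2}$ for large $s$. The last assertion follows by applying the first with $\epsilon/2$. ∎

Theorems 2.1 and 3.3 determine the threshold for the conditional problem, including its constant.

### 3.3. Results for other links

For a non-probit link, the shape of $G_\tau$ determines $\tau$. The following lemma is a sequential form of this fact, whose logistic case is studied in [15,19].

**Lemma 3.4.** *Let the link be other than probit, and let $\tau>0$. If $G_{\tau_j}(a_j+\beta_j\zeta)\to G_\tau(\zeta)$ for all $\zeta$ in a dense set, then $(a_j,\beta_j,\tau_j)\to(0,1,\tau)$.*

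*Proof.* The limit is strictly increasing, so $\beta_j>0$ for large $j$. The variables $(\varepsilon+\tau_j\xi-a_j)/\beta_j$ converge in distribution to $\varepsilon+\tau\xi$.

If $1/\beta_j$ or $\tau_j/\beta_j$ tended to infinity along a subsequence, every bounded interval would have probability tending to zero, because $F$ and $\Phi$ are uniformly continuous. Both sequences are therefore bounded. Tightness then bounds $a_j/\beta_j$ as well.

Let $(\lambda,\upsilon,\mu)$ be a limit point of $(1/\beta_j,\tau_j/\beta_j,a_j/\beta_j)$. The characteristic function $\varphi$ of $\varepsilon$ satisfies

$$
\varphi(\lambda s)\,e^{-\upsilon^2s^2/2-i\mu s}=\varphi(s)\,e^{-\tau^2s^2/2}.
$$

If $\lambda\ne1$, this can be written as $\varphi(s)=\varphi(\lambda's)e^{P(s)}$, with $0\le\lambda'<1$ and a polynomial $P$ of degree at most two with $P(0)=0$. Iterating and summing the geometric series shows that $\varphi$ is the exponential of such a polynomial. Then $\varepsilon$ is normal, which is excluded.

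Hence $\lambda=1$. Dividing by $\varphi$ near zero gives $\upsilon=\tau$ and $\mu=0$. ∎

**Theorem 3.5.** *For every link as in Section 2 other than probit, there is $c_F>0$ with the following property. Given an exact dataset and a rational number $A$, it is NP-hard to distinguish*

$$
D^*(\omega_0)\le A\qquad\text{from}\qquad J^*\ge A+c_FN .
$$

*Under the exponential time hypothesis, there is a constant $C_F$ such that this cannot be done in time $2^{r/(\log r)^{C_F}}$ times a polynomial in the input length.*

*Proof.* There are a finite symmetric set $Z\subset\mathbb Q$ and constants $\varrho,\chi>0$ such that

$$
\tau\le\varrho(1+|\beta|)\quad\Longrightarrow\quad\max_{\zeta\in Z}|G_\tau(a_0+\beta\zeta)-G_1(\zeta)|\ge\chi. \tag{9}
$$

Otherwise, let $Z$ increase to $\mathbb Q$ and take $\varrho=\chi=1/j$. This produces a sequence as in Lemma 3.4, so $\beta_j\to1$ and $\tau_j\to1$. That contradicts $\tau_j\le(1+|\beta_j|)/j$.

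Write KL for the divergence between two Bernoulli distributions. Choose fractions $p_\zeta\in(0,1)$ with a common denominator $n_*$ such that

$$
|p_\zeta-G_1(\zeta)|\le\chi/2\quad(\zeta\in Z),\qquad \sum_{\zeta\in Z}\mathrm{KL}\big(p_\zeta,G_1(\zeta)\big)\le\chi^2/4 .
$$

These choices depend only on $F$. The scalar sample has $n_1n_*$ subjects at each $\zeta\in Z$, of whom a fraction $p_\zeta$ are cases. If $H$ is the sum of the binary entropies of the $p_\zeta$, then

$$
D_0(a_0,\beta,\tau)=n_1n_*\Big\{H+\sum_{\zeta\in Z}\mathrm{KL}\big(p_\zeta,G_\tau(a_0+\beta\zeta)\big)\Big\}.
$$

Use (LC2) with a sufficiently small constant $\delta_0$, and repeat the edges a constant number of times. Then $27\sqrt\Delta\le\varrho$ for unsatisfiable formulas. Apply Proposition 3.2.

For a satisfiable formula, $\beta=1$ gives $D^*(\omega_0)\le n_1n_*(H+\chi^2/4)+o(1)$. For an unsatisfiable formula, (9) and Pinsker's inequality give $J^*\ge n_1n_*(H+\chi^2/2)$. Take $A=n_1n_*H'$ for a fixed rational $H'\in(H+\chi^2/4,H+\chi^2/3)$. Since $N=n_1(n_*|Z|+1)$, the gap is at least $c_FN$.

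Finally, $r\le s(\log s)^{O(1)}$, where $s$ is the size of the formula. For large $C_F$, the stated running time would solve 3-SAT in time $2^{o(m)}$, where $m$ is the number of clauses. The exponential time hypothesis excludes this [14]. ∎

## 4. Application to the component-wise test

The datasets above are artificial, but the mechanism also operates on normal omic data. A poorly measured component can supply variance to $\tau$, and so improve the fit without being related to the outcome.

Take $r=2$, $p=q=3$, $r_x=r_y=0$, $B=I$, $\sigma_e=\sigma_f=1$ and $\Sigma_t=\Sigma_h=\operatorname{diag}(1,\vartheta)$, with $0<\vartheta<1/2$. Generate independent subjects with

$$
\Pr(z=1\mid\nu,v,\xi_0)=F(t_1+\xi_0),
$$

where $\xi_0$ is an omitted standard normal risk factor, independent of the omic model. The second pair of components is independent of $z$. We fit the model with $\omega$ held at its true value, and consider the component-wise hypothesis $a_2=b_2=0$ of [12].

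For the probit link, the null model is correctly specified, because $\xi_0$ only rescales the coefficient of $t_1$. This fails for every other link.

**Theorem 4.1.** *For every link as in Section 2 other than probit, there are $\vartheta_0,\chi>0$ such that, for each fixed $\vartheta<\vartheta_0$, almost surely*

$$
\liminf_{N\to\infty}\frac1N\Big\{\inf_{a_2=b_2=0}D-D^*(\omega)\Big\}\ge\chi^2 .
$$

*Thus the likelihood ratio test, with any fixed critical value, rejects with probability tending to one.*

*Proof.* Let $(\mu,\mu')$ and $V_1$ be the conditional mean and covariance of $(t_1,u_1)$ given $v$. The pair $(\mu,\mu')$ is nondegenerate normal. Neither its law nor $V_1$ depends on $\vartheta$. The true probability of a case is $p^*=G_{\tau_*}(\mu)$, where $\tau_*^2=1+(V_1)_{11}$. Let $H$ be the conditional entropy of $z$ given $v$.

Under the null model, the probability of a case is $p=G_\tau(a_0+a_1\mu+b_1\mu')$, with $\tau^2=(a_1,b_1)V_1(a_1,b_1)^\top$. We claim that $\chi^2:=\inf\mathbb E(p-p^*)^2>0$.

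Otherwise, some sequence of such probabilities converges to $p^*$ almost surely. By Fubini's theorem, Lemma 3.4 applies for almost every fixed $\mu'$. It gives $a_1\to1$, $\tau\to\tau_*$ and $a_0+b_1\mu'\to0$. Two values of $\mu'$ give $b_1\to0$. Hence $\tau^2\to(V_1)_{11}\ne\tau_*^2$, a contradiction.

Let $P$ be the probability of the observed outcome under a null parameter, and fix $0<\iota<\chi$. The functions $\log(P+\iota)$ are uniformly bounded. For each value of $z$, their level sets in $(\mu,\mu')$ are half-planes, so they obey a uniform strong law of large numbers. Pinsker's inequality, applied to $(P+\iota)/(1+2\iota)$, gives

$$
-\mathbb E\log(P+\iota)\ge H+2(\chi-\iota)^2-2\iota .
$$

Letting $\iota\to0$ shows that $\liminf N^{-1}\inf_{a_2=b_2=0}D\ge H+2\chi^2$ almost surely.

In the full model, take $a_0=b_1=b_2=0$, $a_1=1$ and $a_2^2=1/\operatorname{Var}(t_2\mid v)$. Then $\tau=\tau_*$. Since $\Sigma_\omega\succeq I$, the variance of $\mathbb E(t_2\mid v)$ is at most $2\vartheta^2$. The predictor is therefore $\mu$ plus an independent centered normal variable of variance at most $2\vartheta/(1-2\vartheta)$.

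Both $-\log G_{\tau_*}(\eta)$ and $-\log\{1-G_{\tau_*}(\eta)\}$ are $O(1+\eta^2)$, because of the normal term in (1). By dominated convergence, the expected loss tends to $H$ as $\vartheta\to0$. Choose $\vartheta_0$ so that it is at most $H+\chi^2$, and apply the strong law. ∎

## 5. Discussion

The $M^{2r}$ quadrature nodes in [12] can be avoided, since (1) is a one-dimensional integral. The difficulty of finding the global maximum cannot be avoided in the same way. Unless P = NP, no integration scheme gives a polynomial-time global fit of the logit model. Under the exponential time hypothesis, the worst-case cost remains nearly exponential in $r$.

The logit and probit links are often treated as interchangeable, but here they behave differently. Under the probit link, $\tau$ only changes the scale of the predictor. Under any other link it also changes the shape of the response curve. The likelihood can then reward a large value of the norm $(\alpha V\alpha^\top)^{1/2}$, and maximizing a norm is hard. Since the conditional problem involves only the $m_i$ and $V$, the same conclusions hold for binary regression with normal Berkson error of known covariance.

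The results have several limitations. The lower bounds concern the worst case with growing $r$, and they do not say that EM fails on typical samples from the model. The matching algorithm and the tractability of the probit link require given omic parameters; for the joint problem we prove only lower bounds. The error term in Theorem 2.1 decays slowly, so the algorithm is intended to locate the threshold rather than to analyze small studies. The constants in Theorems 3.5 and 4.1 may be small for links close to probit.

To conclude, with given omic parameters and unless P = NP, the best ratio attainable in polynomial time for the logit model is $(\kappa+o(1))\sqrt{(\log N)/2}$. Among the links considered, only the probit permits an arbitrarily accurate polynomial-time fit.
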